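# A Sharp Uniqueness Boundary for Regular Feedback Equilibria in Cooperative Search Engine Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li and Feng (2025) solve a finite-horizon game of cooperative search engine advertising by assuming value functions that are linear in market share. We ask when their solution is the only one. We consider equilibria with continuously differentiable value functions that are *regular*: near the deadline, the marginal value of share is asymptotic to the gross margin times the remaining time. Take one manufacturer and one retailer, constant quality scores, and a subsidy rate below the manufacturer's share of the total margin. We find an explicit open parameter region in which there is a continuum of regular equilibria. Outside its closure, and whenever the subsidy is zero, the linear equilibrium is the only regular one. If the two firms are symmetric, the subsidy rate that Li et al. recommend to the manufacturer lies inside the region, and another equilibrium at that rate gives both firms strictly more profit. We also give versions for smooth dynamic quality scores, and an example of multiplicity under retail competition. The construction is local, so the gains it certifies are small.

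# 1. Introduction

In search engine advertising (SEA), a manufacturer often runs its own campaign and also reimburses part of a retailer's. Li, Li and Feng (2025) model this as a differential game with dynamic quality scores and a finite horizon. Scenario I has one manufacturer and one retailer, and Scenario II adds a competing retailer. For each subsidy rate they find an equilibrium with linear value functions, and they use it to choose the rate and to compare profits.

The natural strengthening of their result is that this equilibrium is the only one. There are reasons to expect it. The horizon is finite, the state is one number in a bounded interval, and each firm's Hamiltonian is strictly concave in its own effort.

This paper determines how far that strengthening can go. In Scenario I the answer depends on two numbers. The first, $\nu$, is the ratio of the manufacturer's contribution to share growth to the retailer's, in the linear equilibrium. The second, $\lambda$, is the subsidy rate times the squared ratio of their quality-adjusted advertising effectiveness. Define

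$$\mathcal F=\{(\nu,\lambda):\ \nu(1-\nu)<\lambda<\nu<1+2\lambda\}.\tag{1}$$

For regular equilibria (Section 3.2) and smooth positive quality scores, we prove the following.

(1) If $(\nu,\lambda)$ avoids the closure of $\mathcal F$ throughout the campaign, the linear equilibrium is unique. If it lies in $\mathcal F$ at some date, and $\nu>\lambda$ at all earlier dates, the equilibrium profit pairs cover an open set.

(2) With constant quality scores and a subsidy rate below the manufacturer's share of the total margin, this becomes a test on the parameters alone. It leaves only the boundary of $\mathcal F$ undecided.

(3) For symmetric firms with constant scores, at the subsidy rate $\theta^*$ of Li et al., every profit pair sufficiently near theirs is an equilibrium outcome. Their equilibrium is therefore strictly Pareto dominated.

(4) In Scenario II, multiplicity occurs on an open set of parameters.

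Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 treat the two scenarios, and Section 6 concludes. Proofs are in Appendix A.

# 2. Literature Review

## 2.1 Cooperative advertising strategies

The response function comes from Sethi (1983). It was applied to cooperative advertising by He et al. (2009), to competing retailers by He et al. (2011) and Chutani and Sethi (2018), and to a manufacturer who also advertises by Ezimadu and Nwozo (2018). The usual method, which Li et al. (2025) follow, is to guess linear value functions and verify the guess. This proves existence but does not exclude other solutions.

## 2.2 Uniqueness of feedback equilibria

Known sources of multiplicity include memory (Başar, 1977), an infinite horizon (Tsutsui and Mino, 1990) and discontinuous feedback (Cardaliaguet and Plaskacz, 2003). None is present here. Papavassilopoulos and Cruz (1979) prove uniqueness among analytic strategies, and Cartigny and Michel (2003) use a finite horizon as a selection device.

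Bressan and Shen (2004) studied games with one state variable through the conservation laws satisfied by the marginal values. For such laws, the closest work is Chen, Vasseur and Yu (2024). They construct two continuous solutions of a $2\times2$ hyperbolic system with a common initial value, which is not prescribed. Their hypothesis is that the self-interaction of each wave family is sufficiently small relative to the cross-interaction. Cheng, Faile and Krupa (2026) give obstructions to such constructions under additional regularity.

Our oscillations and their second-order correctors follow Chen et al., in the tradition of Nash (1954). We replace their smallness hypothesis by an explicit condition, choosing among wave families in the manner of Blackwell (1956). Our uniqueness proof uses the Jacobian identity familiar from compensated compactness (Tartar, 1979).

## 2.3 Summary

Table 1. Closely related results.

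| Reference | Class of solutions | Conclusion |
|---|---|---|
| Li et al. (2025) | Linear value functions | Existence |
| Papavassilopoulos and Cruz (1979) | Analytic strategies | Uniqueness |
| Chen et al. (2024) | Continuous solutions of conservation laws | Multiplicity for some data, under a smallness condition |
| This study | Regular $C^1$ value functions | Matching conditions for uniqueness and multiplicity in Scenario I |

# 3. Model formulation

## 3.1 Advertising response and profit functions

The alliance's market share $x\in[0,1]$ follows

$$\dot x=(\rho_1q_1u_1+\rho_Mq_Mv)\sqrt{1-x}-\rho_2q_2u_2\sqrt x,\qquad x(0)=x_0\in(0,1).$$

Here $u_1,v,u_2\ge0$ are the efforts of Retailer-1, the manufacturer and Retailer-2. Their profit flows on $[0,T]$, discounted at rate $r\ge0$, are

$$c_1x-(1-\theta)u_1^2,\qquad c_Mx-v^2-\theta u_1^2,\qquad c_2(1-x)-u_2^2 .$$

The constants $\rho_i,c_i$ are positive, and the quality scores $q_i$ are smooth and positive on $[0,T]$. The subsidy rate $\theta\in[0,1)$ is fixed before play. In Scenario I, all terms and components with index 2 are deleted.

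We use the remaining time $s=T-t$, so the campaign starts at $s=T$ and the deadline is $s=0$. Put

$$k=\frac1{1-\theta},\quad a=\frac{(\rho_1q_1)^2}4,\quad b=\frac{(\rho_Mq_M)^2}4,\quad d=\frac{(\rho_2q_2)^2}4,\quad \lambda=\frac{\theta b}{a}.$$

## 3.2 Equilibria

Let $V=(V_1,V_M,V_2)(s,x)$ be current-value functions. The efforts that maximize the Hamiltonians are

$$u_1=k\sqrt{a(1-x)}\,V_{1x}^+,\qquad v=\sqrt{b(1-x)}\,V_{Mx}^+,\qquad u_2=\sqrt{dx}\,(-V_{2x})^+ .\tag{2}$$

A *classical equilibrium* is a function $V\in C^1([0,T]\times[0,1])$ with $V(0,\cdot)=0$ such that, under (2),

$$\partial_sV_i+rV_i=(\text{profit flow of } i)+V_{ix}\,\dot x\quad\text{for every } i.$$

These are the Hamilton–Jacobi–Bellman equations of Li et al.

The strategies (2) are then continuous, so closed-loop paths exist. By the chain rule, every such path pays player $i$ exactly $V_i$, and no path resulting from a unilateral deviation pays the deviator more. This holds from every starting point.

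When $V_{1x},V_{Mx}\ge0\ge V_{2x}$, the equations read

$$R[V]:=V_s+rV-c(x)-H(s,x,V_x)=0.\tag{3}$$

Here $c(x)=(c_1x,c_Mx,c_2(1-x))$ and $H(s,x,P)=\mathsf S^{-1}F(\mathsf SP)$, where

$$\mathsf S=\operatorname{diag}\big(2ak(1-x),\,2b(1-x),\,2dx\big),\qquad F(f)=(f_1+f_M+f_2)f-\tfrac12\big(f_1^2,\ f_M^2+\lambda f_1^2,\ f_2^2\big).$$

The components of $f=\mathsf SV_x$ are the firms' contributions to $\dot x$.

The *linear equilibrium* of Li et al. is $V^0=\alpha(s)+\beta(s)x$. It is smooth, with $\beta_1,\beta_M>0>\beta_2$ for $s>0$.

A classical equilibrium is *regular* if $V_x(s,x)/s\to(c_1,c_M,-c_2)$ uniformly in $x$ as $s\downarrow0$. This holds for $V^0$, and for every classical equilibrium that is $C^2$ near the deadline.

Finally, let $\mathcal P$ be the set of profit vectors $V(T,x_0)$ of classical equilibria with two further properties:

- $V=V^0$ near the deadline, so $V$ is regular.
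- $V$ is smooth near a closed-loop path from $x_0$, so this path is unique.

# 4. Scenario I: no competing retailer

## 4.1 Equilibrium analysis

Put $p=2ak\beta_1$, $m=2b\beta_M$ and $\nu=m/p$. Since $\beta_i=c_is+O(s^2)$, the ratio $\nu$ is smooth and positive on $[0,T]$, with

$$\nu_0:=\nu(0)=(1-\theta)\frac{b(0)\,c_M}{a(0)\,c_1}.$$

**Proposition 1.** *If $(\nu(s),\lambda(s))\notin\overline{\mathcal F}$ for every $s\in[0,T]$, then $V^0$ is the only regular equilibrium.*

**Proof.** See Appendix A2.

**Proposition 2.** (a) *Suppose that $(\nu(s_0),\lambda(s_0))\in\mathcal F$ for some $s_0$, and that $\nu>\lambda$ on $[s_0,T]$. Then $\mathcal P$ has nonempty interior in $\mathbb R^2$.*

(b) *Suppose that $(\nu(T),\lambda(T))\in\mathcal F$, and that $(a/b)\sqrt{\nu-\lambda}$ has a positive $s$-derivative at $s=T$. Then $V^0(T,x_0)$ is an interior point of $\mathcal P$.*

**Proof.** See Appendix A4.

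The construction makes the firms' responses oscillate in small sets of states that are never visited. The effect on continuation values travels along the characteristics of (3). These differ from the path of market share, so the effect reaches states that are visited.

## 4.2 Impact of the subsidy rate

With constant quality scores, the test involves neither $T$, $r$ nor $x_0$.

**Proposition 3.** *Let the quality scores be constant, and let $\theta<c_M/(c_1+c_M)$.*

(a) *If $\theta=0$, or if $(\nu_0,\lambda)\notin\overline{\mathcal F}$, then $V^0$ is the only regular equilibrium.*

(b) *If $(\nu_0,\lambda)\in\mathcal F$, then $\mathcal P$ has nonempty interior. This case includes every $\theta$ sufficiently close to $c_M/(c_1+c_M)$.*

**Proof.** See Appendix A5.

Li et al. define $\theta^*$ by maximizing the manufacturer's profit $V_M^0(T,x_0)$. The next result applies to the base values in their Table 5 with Retailer-2 removed.

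**Proposition 4.** *Let the quality scores be constant, with $\rho_1q_1=\rho_Mq_M$ and $c_1=c_M$.*

(a) *The rate $\theta^*$ exists, and every maximizer lies in $(0,\frac12)$.*

(b) *For every $\theta\in(0,\frac12)$, the pair $V^0(T,x_0)$ is an interior point of $\mathcal P$. In particular, some regular equilibrium at the same subsidy rate gives both firms strictly more, and another gives both strictly less.*

**Proof.** See Appendix A6.

# 5. Scenario II: a competing retailer

Competition does not in general restore uniqueness.

**Proposition 5.** *Let the quality scores be constant, with*

$$c_1=c_M=c_2,\qquad \rho_2q_2=\rho_1q_1,\qquad \rho_Mq_M=3W\rho_1q_1,\qquad \theta=x_0=\tfrac13 .$$

*If $W$ is sufficiently large, and $T$ is then sufficiently small, $\mathcal P$ has nonempty interior in $\mathbb R^3$. The same holds for all parameter values sufficiently near these.*

**Proof.** See Appendix A7.

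# 6. Conclusions

## 6.1 Theoretical contributions

In the setting of Proposition 3, the solution of Li et al. can be strengthened to a uniqueness theorem for regular equilibria outside $\overline{\mathcal F}$, and cannot be inside $\mathcal F$. The subsidy is what makes the difference, since with constant scores the unsubsidized game has only one regular equilibrium.

## 6.2 Practical implications

Inside $\mathcal F$, a subsidy rate computed from linear value functions presupposes an agreement on which equilibrium is played. For symmetric firms, Pareto dominance does not justify choosing the linear one. Simplicity may justify it, because our alternatives need finely oscillating off-path strategies.

## 6.3 Future research

We have not determined the largest possible gain, the behavior on the boundary of $\mathcal F$ for $\theta>0$, or whether regularity can be dropped from Proposition 1. Also open are Scenario I when $(\nu,\lambda)$ visits $\mathcal F$ but Proposition 2 does not apply, and a full classification in Scenario II.

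# Appendix A

Primes denote derivatives, with respect to $s$ unless the context indicates otherwise. The letters $c,C$ without subscripts denote positive constants that may change from line to line.

## A1. A normal form for Scenario I

We have

$$DF(p,m)=p(1+\nu)I+p\begin{pmatrix}0&1\\ \nu-\lambda&0\end{pmatrix}.$$

Its eigenvalues are non-real if $\nu<\lambda$. If $\nu>\lambda$, put

$$w=\sqrt{\nu-\lambda},\qquad \mu_{1,2}=p(1+\nu\pm w),\qquad y=-\ln(1-x),$$

$$\zeta=e^{-rs}\sqrt{ab/w},\qquad \gamma=\tfrac12\big(\ln(aw/b)\big)',\qquad \varrho=\frac{\zeta e^y}{4w}.$$

Both speeds $\mu_i$ are positive for $s>0$, because $\nu\ge w^2$.

By (3), the function $U=\operatorname{diag}(2ak,2b)(V-V^0)$ satisfies

$$U_s=\operatorname{diag}(a'/a-r,\ b'/b-r)\,U+DF(p,m)U_y+e^yF(U_y).$$

Substitute $U=\zeta\,(Z_2-Z_1,\ -w(Z_1+Z_2))$ and write $X=\partial_yZ_1$, $Y=\partial_yZ_2$. Then

$$\begin{aligned}\partial_sZ_1-\mu_1X+\gamma Z_2&=\varrho Q_1, & Q_1&=g_{11}X^2+2(w-\nu)XY+g_{12}Y^2,\\ \partial_sZ_2-\mu_2Y+\gamma Z_1&=\varrho Q_2, & Q_2&=g_{21}X^2-2(w+\nu)XY+g_{22}Y^2,\end{aligned}\tag{4}$$

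where

$$G=(g_{ij})=\begin{pmatrix}\lambda-3w^2-3w&\nu+w\\ \nu-w&\lambda-3w^2+3w\end{pmatrix}.$$

Using $w^2=\nu-\lambda$, we obtain

$$g_{12}g_{21}=\Delta(\nu):=\nu^2-\nu+\lambda,\qquad \det G=8w^2(\nu-1-2\lambda).\tag{5}$$

Thus $\mathcal F$ is the set where $\nu>\lambda$, $g_{21}>0$ and $\det G<0$.

## A2. Proof of Proposition 1

For $\nu>0$ and $\lambda\ge0$, the complement of $\overline{\mathcal F}$ consists of three disjoint relatively open sets:

$$\{\nu<\lambda\},\qquad\{\Delta<0\},\qquad\{\nu>1+2\lambda\}.$$

By continuity, $(\nu,\lambda)$ stays in one of them.

Let $V$ be regular, and let $s_0$ be the largest time such that $V=V^0$ on $[0,s_0]$. Suppose $s_0<T$. For each small $\varepsilon>0$ there is $h\in(0,\varepsilon]$ with

$$|V_x-V_x^0|\le\varepsilon s\qquad\text{for } s_0\le s\le s_0+h.\tag{6}$$

This follows from regularity if $s_0=0$, and from uniform continuity otherwise. Since $\beta_i\ge cs$, equation (3) holds on this strip. We show that $V=V^0$ there, which is a contradiction. All constants below are independent of $\varepsilon$ and $h$.

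**The case $\nu<\lambda$.** Put $U=e^{rs}(V-V^0)$ and $\tau=s^2/2$. Because $H$ is quadratic,

$$U_\tau=(1-x)\mathsf A\,U_x,\qquad \mathsf A=\frac{DH\big(s,x,\frac12(V_x+V_x^0)\big)}{s(1-x)} .$$

By (6), $\mathsf A$ stays in a compact set of matrices with non-real eigenvalues. Hence $\det(\mathsf A\xi,\xi)$ has a fixed sign and modulus at least $c|\xi|^2$.

Extend $U$ by zero to $\tau<s_0^2/2$. The extension is $C^1$. On each strip $0<x<1-\delta$, its Jacobian has a fixed sign and dominates a positive multiple of $|\nabla U|^2$ in modulus. So $U$ is quasiregular up to a reflection. A nonconstant quasiregular map of a planar domain has discrete fibers (Astala et al., 2009, Section 5.5). Therefore $U=0$.

**The other two cases.** Here $\nu>\lambda$, so (4) applies.

- If $\nu>1+2\lambda$, then (5) gives $g_{21}>0$ and $\det G>0$. Also $g_{11}<0$, because $w^2>\lambda$.
- If $\Delta<0$, then $\lambda<\nu<w$ and $\nu<1$. So $g_{11}$, $g_{21}$ and $\det G$ are negative. Replace $Z_2$ by $-Z_2$, which negates the second row of $G$.

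In both cases we now have $g_{12},g_{21},\det G>0$ and $g_{11}<0$, and hence $g_{22}<0$. It follows that

$$Q_i\ge-C(\partial_yZ_i)^2,\qquad \pi_1Q_1+\pi_2Q_2=-X^2-Y^2+\kappa(s)XY.\tag{7}$$

Here $\kappa$ is smooth, and the weights $(\pi_1,\pi_2)=(g_{21}-g_{22},\,g_{12}-g_{11})/\det G$ are smooth and positive. The first relation in (7) will show that $Z$ is almost nonnegative. The second will show that its weighted integral is almost nonpositive.

The quantities $\mu_1$, $\mu_2$ and $\mu_1-\mu_2$ are each $s$ times a smooth positive function, and $\varrho$ is comparable to $e^y$. From (4), (6) and Gronwall's inequality,

$$|Z_y|\le C\varepsilon se^{-y},\qquad |Z_s|\le C\varepsilon s^2e^{-y},\qquad |Z|\le C\varepsilon s^3e^{-y}.\tag{8}$$

Fix $S\in(s_0,s_0+h]$. Double integrals are over $[s_0,S]\times[0,\infty)$. Define

$$B_i[f]=\int_0^\infty f(S,y)\,dy+\int_{s_0}^S\mu_i f(s,0)\,ds .$$

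This integrates $f$ over the exit points of the characteristics $y'=-\mu_i$, with respect to Lebesgue measure on their starting points. Put

$$I=\sum_iB_i[|Z_i|],\quad I^-=\sum_iB_i[Z_i^-],\quad E=\iint\varrho(X^2+Y^2),\quad \mathcal N(s)=\int_0^\infty(|Z_1|+|Z_2|)\,dy .$$

All are finite by (8).

*Step 1: the negative parts.* By (4) and (7), for some constant $C_0>0$,

$$\partial_sZ_i-\mu_i\partial_yZ_i\ge-C_0e^y(\partial_yZ_i)^2-C|Z| .$$

Let $\eta(s)$ be an $i$-characteristic with exit point $(s^*,y^*)$. By Peano's theorem, we can solve

$$y'=-\mu_i+2C_0e^y\partial_yZ_i$$

backward from this point to time $s_0$. The last term is $O(\varepsilon s)$. So the curve stays in $y\ge0$, and $\delta:=\max|y-\eta|\le1$. Along it,

$$\frac{d}{ds}Z_i\ge\frac{e^{-y}(y'-\eta')^2}{4C_0}-C|Z| .$$

Define the local maximal function

$$\mathsf M(s,y)=\sup_{0<u\le1}\frac1u\int_{[y-u,y+u]\cap[0,\infty)}|Z_y(s,\cdot)| .$$

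Then $|Z(s,y(s))|\le|Z(s,\eta(s))|+\delta\,\mathsf M(s,\eta(s))$. Also $\int(y'-\eta')^2\,ds\ge\delta^2/h$. Hence, with integrals taken along $\eta$,

$$Z_i(s^*,y^*)\ge ce^{-y^*}\frac{\delta^2}{h}-C\delta\int\mathsf M\,ds-C\int|Z|\,ds\ge-C\int\big(|Z|+h^2e^{\eta}\mathsf M^2\big)\,ds .$$

The second inequality minimizes over $\delta$ and uses Cauchy–Schwarz.

Integrate over all characteristics. The $L^2$ Hardy–Littlewood maximal inequality, applied to $e^{y/2}Z_y$, gives $\iint e^y\mathsf M^2\le CE$. Thus

$$I^-\le C\int_{s_0}^S\mathcal N\,ds+Ch^2E.\tag{9}$$

*Step 2: the weighted integral.* Multiply the equations (4) by $\pi_1,\pi_2$, add, and integrate. By (7),

$$cI-CI^-+E\le\sum_iB_i[\pi_iZ_i]+E\le\iint\kappa\varrho XY+C\int_{s_0}^S\mathcal N\,ds.\tag{10}$$

Let $J=Y\partial_sZ_1-X\partial_sZ_2$ and $\Theta=\kappa\varrho/(\mu_1-\mu_2)$. Then $|\Theta|+|\Theta_y|\le Ce^y/s$ and $|\Theta_s|\le Ce^y/s^2$. By (4),

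$$J=(\mu_1-\mu_2)XY+O\big(\varrho|Z_y|^3+|Z||Z_y|\big).$$

With (8), this gives

$$\kappa\varrho XY=\Theta J+O\big(\varepsilon\varrho|Z_y|^2+\varepsilon|Z|\big).$$

Since $J$ is a Jacobian,

$$\iint\Theta J=\int_0^\infty\Theta Z_1Y\big|_{s=S}\,dy+\int_{s_0}^S\Theta Z_1\partial_sZ_2\big|_{y=0}\,ds+\iint Z_1(\Theta_y\partial_sZ_2-\Theta_sY).$$

For $C^1$ functions the corresponding identity holds on compact rectangles by smooth approximation. By (8), the other two boundary terms vanish as $s\downarrow s_0$ and $y\to\infty$. Again by (8), the right side is at most $C\varepsilon I+C\varepsilon\int\mathcal N(s)s^{-1}ds$ in modulus.

*Step 3: conclusion.* Combining these bounds with (9) and (10),

$$cI+E\le C(\varepsilon+h^2)E+C\varepsilon I+C\int_{s_0}^S\Big(1+\frac\varepsilon s\Big)\mathcal N\,ds .$$

For small $\varepsilon$, the first two terms on the right are absorbed. So $\mathcal N(S)\le I\le C\int_{s_0}^S(1+\varepsilon/s)\mathcal N\,ds$.

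The number $K=\sup_{(s_0,s_0+h]}\mathcal N(s)/s$ is finite by (8), and it therefore satisfies $K\le C(h+\varepsilon)K$. For small $\varepsilon$ this forces $K=0$, so $Z=0$. ∎

## A3. Two lemmas

Let $n\in\{2,3\}$ be the number of players. Suppose that at $z=(s,x)\in(0,T]\times(0,1)$ the matrix $DH(z,V_x^0)$ has distinct real eigenvalues $\mu_j$, with eigenvectors $\xi_j$. In this subsection, speeds are measured in $x$. Write

$$H(z,\xi_j)=\sum_ig_{ij}\xi_i .$$

For $\tau\in\{0,1\}^n$, let $G(\tau)$ be the matrix $(g_{ij})$ with each $g_{jj}$ replaced by $\tau_jg_{jj}$.

Call $z$ *flexible with direction* $e=\sum e_i\xi_i$ if every $G(\tau)$ is invertible and every vector $G(\tau)^{-1}(e_1,\dots,e_n)^\top$ has positive entries. This is an open condition. It is preserved if a row of $G$ and the corresponding $e_i$ are multiplied by the same nonzero number.

**Lemma 1.** *A flexible point has a neighborhood $\mathcal B$ and constants $\varepsilon_0,C$ with the following property. Let $\bar V$ be smooth on $\mathcal B$, with $|\bar V_x-V_x^0|\le\varepsilon_0$ and $R[\bar V]=\chi e$. Suppose that $0\le\chi\le\varepsilon_0$ and that $\chi$ has compact support in the interior of $\mathcal B$. Then there is $V\in C^1(\mathcal B)$ with*

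$$R[V]=0,\qquad V=\bar V\ \text{off }\operatorname{supp}\chi,\qquad \|V-\bar V\|_{C^1}\le C(\max\chi)^{1/2}.$$

**Proof.** Normalize $|e|=1$.

*Step 1: available directions.* At the flexible point, let $I_j$ be the segment from $\sum_{i\ne j}g_{ij}\xi_i$ to $\sum_ig_{ij}\xi_i$.

For every unit vector $\varphi$ with $\varphi\cdot e\ge0$, some $j$ has $\varphi\cdot v>0$ for all $v\in I_j$. Otherwise each $I_j$ has an endpoint $v_j$ with $\varphi\cdot v_j\le0$. These endpoints form a basis in which $e$ has positive coordinates. Then all $\varphi\cdot v_j$ vanish, so $\varphi=0$.

By compactness there are constants $0<\kappa\le K$ and compact neighborhoods $\mathcal V_j$ of $I_j$ such that $|v|\le K$ on each $\mathcal V_j$, and each such $\varphi$ has an index $j$ with $\varphi\cdot v>\kappa$ on $\mathcal V_j$.

*Step 2: one oscillation.* Fix a small $\delta>0$, and take $\mathcal B$ of diameter at most $\delta$. By smoothing a square wave, choose a smooth periodic $\omega$ with mean $0$, mean square $1$, and $\omega^2\le1+\delta$. Let $\Omega_1$ and $\Omega_2$ be periodic primitives of $\omega$ and $\omega^2-1$.

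Let $U$ be smooth with $|U_x-V_x^0|\le\delta$, and now evaluate $\mu_i,\xi_i,g_{ij}$ at $(z,U_x(z))$. Let $\alpha$ be a smooth amplitude, compactly supported in the interior of $\mathcal B$, with $|\alpha|\le\delta$.

Choose a smooth phase $\Phi$ with $\Phi_s=\mu_j\Phi_x$ and $\Phi_x>0$ near $\operatorname{supp}\alpha$. To obtain one, cut off $\mu_j$ and solve the linear transport equation with initial value $x$. Put

$$\xi^\sharp=\sum_{i\ne j}\frac{g_{ij}\xi_i}{\mu_j-\mu_i},\qquad \widetilde U=U+\frac{\alpha\,\Omega_1(N\Phi)\,\xi_j+\alpha^2\,\Omega_2(N\Phi)\,\xi^\sharp}{N\Phi_x}.$$

Let $P=\alpha\omega\xi_j+\alpha^2(\omega^2-1)\xi^\sharp$, with $\omega$ evaluated at $N\Phi$. Up to $O(1/N)$, the increments of $U$, $U_x$ and $U_s$ are $0$, $P$ and $\mu_jP$. Since $H$ is quadratic,

$$R[\widetilde U]=R[U]+(\mu_j-DH)P-H(P)+O(1/N)=R[U]-\alpha^2v+O(1/N),\tag{11}$$

where

$$v=\omega^2g_{jj}\xi_j+\sum_{i\ne j}g_{ij}\xi_i+O(\alpha).$$

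The constant in $O(\alpha)$ is uniform, so $v\in\mathcal V_j$ if $\delta$ is small. The constant in $O(1/N)$ depends on $U$ and $\alpha$, but $N$ is chosen after them.

*Step 3: one stage.* Write vectors as $R=R_\parallel e+R_\perp$ with $R_\perp\perp e$. Put $\eta=\kappa/(6K)$ and

$$\|R\|^2=\eta^2R_\parallel^2+|R_\perp|^2,\qquad \varphi(R)=\eta^2R_\parallel e+R_\perp,\qquad \Gamma(R)=\eta R_\parallel-|R_\perp| .$$

Note that $|\varphi(R)|\ge\eta\|R\|$. Let $O=\{\chi>0\}$, and suppose that $R=R[U]$ satisfies

$$R=0\ \text{off }O,\qquad \Gamma(R)>0\ \text{on }O,\qquad \|R\|\le L.\tag{12}$$

We show that $L$ can be reduced by a fixed factor.

By Step 1, the open sets

$$O_j=\{z\in O:\ \|R\|>L/4,\ \ \varphi(R)\cdot v>\kappa|\varphi(R)|\text{ for all }v\in\mathcal V_j\}$$

cover the compact set $\{\|R\|\ge L/2\}$. Choose $\psi_j\in C_c^\infty(O_j;[0,1])$ with $\sum\psi_j^2\ge1$ on that set.

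Apply Step 2 for $j=1,\dots,n$ in turn, with amplitudes $\alpha_j=(\epsilon L)^{1/2}\psi_j$, where $\epsilon=\kappa\eta/(100nK^2)$. By (11), the new residual is $R-\Lambda v$ up to an arbitrarily small error. Here

$$\Lambda=\sum_j\alpha_j^2\le\frac{\kappa\eta L}{100K^2}.$$

Wherever $\Lambda>0$, the vector $v$ is a convex combination of the vectors in (11). So $|v|\le K$ and $\varphi(R)\cdot v\ge\kappa|\varphi(R)|$.

At such points $\|R\|>L/4$, and therefore

$$\|R-\Lambda v\|^2\le\|R\|^2-2\Lambda\kappa|\varphi(R)|+\Lambda^2K^2\le\|R\|^2-\Lambda\kappa\eta L/4 .$$

Since $\Lambda\ge\epsilon L$ where $\|R\|\ge L/2$, we have everywhere

$$\|R-\Lambda v\|^2\le\max\{\tfrac14,\ 1-\epsilon\kappa\eta/4\}\,L^2 .$$

Next we check that $\Gamma$ stays positive. Where $\Lambda>0$ we have $\eta R_\parallel>L/8$, and there are two cases.

- If $|R_\perp|\le\eta R_\parallel/2$, then $\Gamma(R)>L/16$, while $\Gamma$ changes by at most $2\Lambda K<L/32$.
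- Otherwise $|R_\perp|>L/16$, and the unit vectors along $R_\perp$ and $\varphi(R)$ differ by at most $2\eta$. Hence
$$|R_\perp-\Lambda v_\perp|\le|R_\perp|-\Lambda(\kappa-2\eta K)+8\Lambda^2K^2/L .$$
So $\Gamma$ increases by at least $\Lambda(\kappa-3\eta K-8\Lambda K^2/L)\ge0$.

On the compact set $\bigcup_j\operatorname{supp}\psi_j\subset O$, the quantity $\Gamma(R-\Lambda v)$ thus has a positive lower bound independent of the frequencies. Outside that set nothing changes.

Choosing the frequencies large in turn, we recover (12) with $\vartheta L$ in place of $L$, for a fixed $\vartheta<1$. The stage changes $U$ by at most $C\sqrt L$ in $C^1$.

*Step 4: iteration.* Start from $\bar V$, which satisfies (12) with $L=\max\chi$. The $C^1$ increments have sum at most $C(\max\chi)^{1/2}$. For small $\varepsilon_0$, the hypotheses of Step 2 therefore hold at every step. The iterates converge in $C^1$, and their residuals tend uniformly to zero. ∎

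For the next lemma, consider either of two settings:

- Scenario I, with $\nu>\lambda$ on $[s_1,T]$ for some $s_1>0$, and bump functions supported in $s_1<s<T$.
- Scenario II, with $(T,x_0)$ flexible, and bump functions supported sufficiently near that point.

The *base path* is the closed-loop path of $V^0$ from $(T,x_0)$. Characteristics are the curves $dx/ds=-\mu_j$.

**Lemma 2.** (a) *Let $\chi_1,\dots,\chi_l\ge0$ be smooth bumps whose supports are disjoint and miss the base path. Suppose each is compactly supported in the interior of a neighborhood from Lemma 1, with direction $e^j$. Let $Y^j$ solve*

$$Y_s+rY-DH(s,x,V_x^0)Y_x=\chi_je^j$$

*with zero initial data. Then there is a continuous map $\Psi$, defined for small $\varepsilon\in[0,\infty)^l$, such that*

$$\Psi(\varepsilon)=V^0(T,x_0)+\sum_j\varepsilon_jY^j(T,x_0)+O(|\varepsilon|^2)\in\mathcal P .$$

(b) *Suppose that for each $j\le n$, the $j$-th characteristic through $(T,x_0)$ contains a flexible point $z_j$ of the setting. Suppose that $z_j$ is off the base path and that its direction has $e_j\ne0$. Then bumps at the $z_j$ can be chosen so that the direction of $Y^j(T,x_0)$ is arbitrarily close to that of $e_j\xi_j$. Moreover, $\mathcal P$ has nonempty interior.*

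**Proof.** (a) We use the standard existence and stability theorem for quasilinear hyperbolic systems (Kato, 1975; Majda, 1984, Chapter 2), in the following form. Take a system in one space variable with smooth coefficients, strictly hyperbolic near its zero solution, on a compact time interval. Add a smooth compactly supported forcing term that is linear in $\varepsilon$. For small $\varepsilon$ there is a smooth solution with zero initial data. It propagates at finite speed, depends continuously on $\varepsilon$, and differs from the linearized solution by $O(|\varepsilon|^2)$ in $C^1$.

Apply this to $\bar V_x-V_x^0$ in the $x$-derivative of the equation $R[\bar V]=\sum\varepsilon_jχ_je^j$. In Scenario I we work on $y\in\mathbb R$ and then restrict to $y\ge0$. In Scenario II, finite speed confines the solution to a neighborhood of $(T,x_0)$ where the system is strictly hyperbolic.

Apart from the damping term with coefficient $r$, the differentiated equation is in divergence form. Its solution therefore has zero integral in $x$. Integrating gives a smooth $\bar V$ that equals $V^0$ for small $s$ and near $x=1$.

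Now apply Lemma 1 to each bump. The result $V$ solves (3) and is $C^1$-close to $V^0$. It differs from $V^0$ only where $s$ is bounded away from zero, so the components of $V_x$ keep their signs. Hence $V$ is a classical equilibrium.

For small $\varepsilon$, the closed-loop path of $\bar V$ from $x_0$ still misses the supports, and $V=\bar V$ near it. Take $\Psi(\varepsilon)=\bar V(T,x_0)$.

(b) Take $\chi_j(z)=\chi_0((z-z_j)/h)$, where $\chi_0\ge0$ is a fixed bump with $\chi_0(0)>0$. Writing $Y^j=\sum Z_i\xi_i$, we obtain

$$(\partial_s-\mu_i\partial_x)Z_i=\sum_lL_{il}Z_l+e_i\chi_j$$

with smooth coefficients.

First delete the terms with $l\ne i$. Then $Z_i$ is $O(h)$ and is supported within $O(h)$ of the $i$-th characteristic through $z_j$. At $(T,x_0)$ only $Z_j$ is nonzero, and it equals $(C_j+o(1))he_j$ with $C_j>0$.

A characteristic of another family crosses such a tube in time $O(h)$. By Gronwall's inequality, restoring the deleted terms changes $Z$ by $O(h^2)$. This proves the claim about directions.

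Fix $h$ so small that the matrix $\mathsf Y$ with columns $Y^j(T,x_0)$ is invertible. The map $\mathsf Y^{-1}(\Psi-\Psi(0))$ moves points of the ball with center $t(1,\dots,1)$ and radius $t/2$ by $O(t^2)$. For small $t>0$, Brouwer's theorem shows that its image contains the concentric ball of radius $t/4$. ∎

## A4. Proof of Proposition 2

Use the eigenvectors that define $Z_1,Z_2$ in A1. The matrix of A3 is then a positive multiple of the matrix $G$ in (4).

In $\mathcal F$ we have $g_{12},g_{21}>0$ and $g_{11}g_{22}<g_{12}g_{21}$. Hence $\det G(\tau)<0$ for all $\tau$, and $g_{11}^+g_{22}^+<g_{12}g_{21}$. So we can choose $e_1,e_2>0$ with

$$g_{12}e_2>g_{22}^+e_1,\qquad g_{21}e_1>g_{11}^+e_2 .$$

Then

$$G(\tau)^{-1}\binom{e_1}{e_2}=\frac1{|\det G(\tau)|}\binom{g_{12}e_2-\tau_2g_{22}e_1}{g_{21}e_1-\tau_1g_{11}e_2}>0 .$$

Thus $(s,x)$ is flexible whenever $s>0$ and $(\nu(s),\lambda(s))\in\mathcal F$.

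(a) Since $\mathcal F$ is open, we may assume $0<s_0<T$. Let $z_1,z_2$ be the points at time $s_0$ on the two characteristics through $(T,x_0)$. Their shares lie in $(x_0,1)$. In the variable $y$, the base path has speed $p(1+\nu)$, strictly between $\mu_2$ and $\mu_1$. It therefore misses both points, and Lemma 2(b) applies.

(b) By the proof of (a), two bumps give responses $Z(T,x_0)$ with directions arbitrarily close to $(1,0)$ and $(0,1)$. We construct a third whose response has both coordinates negative.

Let $y_0=-\ln(1-x_0)$ and

$$\chi_3(s,y)=\chi_*\Big(\frac{T-s}h,\frac{y-y_0}h\Big).$$

Here $\chi_*\ge0$ is a nonzero bump supported in the wedge $\{(\tau,\eta):\tau>0,\ \mu_2\tau<\eta<p(1+\nu)\tau\}$, with coefficients evaluated at $s=T$. For small $h$, the support of $\chi_3$ misses the base path and both characteristics through $(T,y_0)$.

Solve the linear part of (4), with forcing $\chi_3(e_1,e_2)$, by iteration in the coupling $\gamma$. The zeroth term is $O(h)$ and vanishes at $(T,y_0)$. The next term integrates $\chi_3$ along one family and then along the other. This sweeps out the region between the two characteristics, with Jacobian $\mu_1-\mu_2$. The remaining terms total $O(h^3)$, because the time span is $O(h)$. Therefore

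$$Z(T,y_0)=-\frac{\gamma(T)\,h^2\iint\chi_*}{\mu_1(T)-\mu_2(T)}\,(e_2,e_1)+o(h^2).$$

By hypothesis $\gamma(T)>0$, so both coordinates are negative for small $h$.

Fix this bump, and then take the first two small enough that the supports are disjoint and the three responses positively span the plane. Every $u\in\mathbb R^2$ is a nonnegative combination of two adjacent responses $Y^j(T,x_0)$. The coefficients $\varepsilon(u)$ are continuous and $O(|u|)$, and

$$\Psi(\varepsilon(u))=V^0(T,x_0)+u+O(|u|^2).$$

By Brouwer's theorem, the image contains a neighborhood of $V^0(T,x_0)$. ∎

## A5. Proof of Proposition 3

With constant scores and $A=2akc_1$, the linear equilibrium satisfies

$$p'=A-p\Big(r+\frac p2+m\Big),\qquad m'=\nu_0A-m\Big(r+\frac m2+p\Big)+\frac\lambda2p^2,\qquad p(0)=m(0)=0.\tag{13}$$

Hence

$$p\nu'=A(\nu_0-\nu)+\tfrac12p^2\Delta(\nu).\tag{14}$$

The assumption on $\theta$ says that $\nu_0>\lambda$. At $\nu=\lambda$ we have $\Delta=\lambda^2$, so (14) is positive there. Thus $\nu>\lambda$ throughout.

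(a) If $\nu_0>1+2\lambda$, then (14) is positive at $\nu=1+2\lambda$, so $\nu$ stays above this value. If $\Delta(\nu_0)<0$, then (14) points toward $\nu_0$ at both roots of $\Delta$, so $\Delta(\nu)$ stays negative. In either case Proposition 1 applies.

This covers $\theta=0$ unless $\nu_0=1$. In that remaining case $\nu\equiv w\equiv1$ and $\gamma=0$, and (4) becomes

$$\partial_sZ_2=(\mu_2-4\varrho X)Y,\qquad \partial_sZ_1=(\mu_1-6\varrho X)X+2\varrho Y^2 .$$

On the strip (6), both bracketed speeds are continuous, and they are positive for $s>0$. The function $Z_2$ is constant along any solution of $y'=-(\mu_2-4\varrho X)$. Traced backward, such a curve stays in $y\ge0$ and reaches time $s_0$. So $Z_2=0$. The same argument then gives $Z_1=0$, and we conclude as in A2.

(b) Apply Proposition 2(a) with $s_0=0$. As $\theta\uparrow c_M/(c_1+c_M)$, the numbers $\nu_0$ and $\lambda$ tend to a common positive limit. At that limit the first and last inequalities in (1) are strict, so $(\nu_0,\lambda)\in\mathcal F$ for nearby $\theta$. ∎

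## A6. Proof of Proposition 4

Here $\lambda=\theta$, $\nu_0=1-\theta$, and $A_0:=\nu_0A=2ac_1$ does not depend on $\theta$.

(a) We have $V_M^0(T,x_0)=V_M^0(T,1)-(1-x_0)m(T)/(2b)$, and $V_M^0(T,1)$ does not depend on $\theta$. So $\theta^*$ minimizes $m(T)$.

At $\theta=0$ we have $p=m=m_0$, where $m_0'=A_0-rm_0-\frac32m_0^2$. For $\theta\ge\frac12$ we have $\frac\theta2p^2-pm\ge-m^2$. Comparison in (13) then gives $m\ge m_0$.

Next, differentiate the equations for $(1-\theta)p$ and $m$ with respect to $\theta$ at $\theta=0$. Both derivatives equal the solution of

$$\delta'=-(r+3m_0)\delta-\tfrac12m_0^2,\qquad\delta(0)=0,$$

which is negative for $s>0$. So small positive rates are strictly better than $0$ and than every rate in $[\frac12,1)$. By continuity the minimum is attained, and only in $(0,\frac12)$.

(b) For $\nu\ge\nu_0>\frac12$ we have $\nu>\lambda$ and $\Delta(\nu)\ge\Delta(\nu_0)=\theta^2>0$.

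We claim that $\nu'>0$ for all $s>0$. By (14), $\nu=\nu_0+A\theta^2s^2/6+O(s^3)$, so the claim holds for small $s$. Suppose $s_1>0$ is the first zero of $\nu'$. There

$$0\ge(p\nu')'=pp'\Delta(\nu).$$

Hence $p'(s_1)\le0$ and $m'(s_1)=\nu p'(s_1)\le0$.

By (13), the pair $(p',m')$ solves a homogeneous linear system with off-diagonal coefficients $-p$ and $-(m-\lambda p)$, both nonpositive. Run backward, such a system preserves the nonpositive quadrant. This gives $p'(0)\le0$, contradicting $p'(0)=A$. The claim follows.

Since $\nu\ge1-\theta$, equation (13) gives $p^2\le2A/(3-2\theta)$. If $\nu$ reached $1+2\theta$, then (14) would give

$$p\nu'\le A\Big(-3\theta+\frac{3\theta+4\theta^2}{3-2\theta}\Big)=\frac{A\theta(10\theta-6)}{3-2\theta}<0,$$

contrary to the claim. So $(\nu(T),\lambda)\in\mathcal F$ and $\nu'(T)>0$, and Proposition 2(b) applies. ∎

## A7. Proof of Proposition 5

Here $\lambda=3W^2$. As $T\to0$, the vector $f=\mathsf SV_x^0$ at $(T,x_0)$, divided by $f_1$, tends to $(1,6W^2,-\frac13)$. Flexibility is open and is unaffected by rescaling $f$. It therefore suffices to verify it for $F$ at this limiting vector.

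There, $DF$ equals $(f_1+f_M+f_2)I$ plus the matrix

$$\begin{pmatrix}0&1&1\\3W^2&0&6W^2\\-\frac13&-\frac13&0\end{pmatrix}.$$

Its characteristic polynomial is $\sigma^3-(W^2-\frac13)\sigma+3W^2$. For large $W$ the roots are real, distinct and nonzero, with $\sigma_{1,2}=\pm W+O(1)$ and $\sigma_3\to3$. Right and left eigenvectors are

$$\xi=\Big(1,\ \sigma+\frac{\sigma+1}{3\sigma-1},\ -\frac{\sigma+1}{3\sigma-1}\Big),\qquad \ell=\Big(\frac{\sigma+3W^2}{(\sigma+6W^2)(\sigma+1)},\ \frac1{\sigma+6W^2},\ \frac3{3\sigma-1}\Big).$$

As $W\to\infty$, componentwise,

$$\xi_{1,2}\sim\big(1,\pm W,-\tfrac13\big),\quad \ell_{1,2}\sim\big(\pm\tfrac1{2W},\tfrac1{6W^2},\pm\tfrac1W\big),\quad \xi_3\sim\big(1,\tfrac72,-\tfrac12\big),\quad \ell_3\sim\big(\tfrac18,\tfrac1{6W^2},\tfrac38\big).$$

Up to nonzero row factors, $g_{ij}$ equals

$$-2\ell_i\cdot F(\xi_j)=\ell_i\cdot\big(1,\ \xi_{j,2}^2+3W^2,\ \xi_{j,3}^2\big)-2(\sigma_j+1)\,\ell_i\cdot\xi_j .$$

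The last term vanishes for $i\ne j$. This matrix converges to

$$G_\infty=\begin{pmatrix}0&\frac23&\frac12\\[2pt] \frac23&0&\frac12\\[2pt] \frac56&\frac56&\frac{39}{32}\end{pmatrix},\qquad\text{with}\quad\det G_\infty(\tau)=\frac{40-39\tau_3}{72}>0 .$$

For the vector $(1,1,\frac{79}{32})$ we find

$$G_\infty(\tau)^{-1}\big(1,1,\tfrac{79}{32}\big)^\top=\begin{cases}\big(\frac{237}{160},\frac{237}{160},\frac1{40}\big)^\top,&\tau_3=0,\\[3pt] \big(\frac34,\frac34,1\big)^\top,&\tau_3=1.\end{cases}$$

So for large $W$, and then small $T$, the point $(T,x_0)$ and all nearby points are flexible, with every $e_j\ne0$.

Since no $\sigma_j$ vanishes, each characteristic through $(T,x_0)$ is transversal to the base path. Lemma 2(b) therefore applies, with points $z_j$ near $(T,x_0)$. Every condition used is open in the parameters. ∎
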